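# A TRICHOTOMY FOR FILTERING UNDER TOTAL VARIATION MODEL ERROR AND ITS IMPLICATION FOR CHANGE DETECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how well the posterior of a partially observed system can be followed when each transition kernel may differ from a nominal one by $\epsilon$ in total variation. The error is the long-run expected total variation distance, in the worst case over changes and initial laws. Every time-homogeneous nominal model on Polish spaces with observation densities is of one of three types. In the first, the nominal filter has error $O(\epsilon)$. In the second it has error $1$, but adding a small data-dependent noise to it gives error $O(\epsilon\log(1/\epsilon))$. In the third, every estimator has error at least $1/2$. No mixing or ergodicity is assumed.

The logarithm is necessary in every finite model of the second type that has no transient states and satisfies a logarithmic moment condition. For observable linear Gaussian models with invertible dynamics and nondegenerate noise, the optimal error is of order $\epsilon\log\log(1/\epsilon)$. We deduce time-uniform bounds for a truncated change detection statistic.

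## 1. INTRODUCTION

A nonlinear filter turns observations $Y_{1:t}$ into a posterior law for a hidden state $X_t$. When the system changes in an unknown way, the filter keeps using the old transition kernel and commits a new error at every step. Vaswani [1] bounded the resulting error by an increasing function of the model error per step, assuming that the unnormalized filter kernels are mixing. Her bound grows while the change persists. She applied it to slow change detection and recommended running the filter with extra system noise.

Three questions remain. When is the error proportional to the model error per step, however long the change lasts? When it is not, does extra noise repair the filter? Could another estimator do better?

We answer the first question by a necessary and sufficient condition. For the second, we show that whenever any estimator has worst-case error below $1/2$, a filter with a suitable added noise has error $O(\epsilon\log(1/\epsilon))$. For the third, we find the optimal order of the error in two standard classes of models.

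**Related Work:** Time-uniform robustness of the nominal filter is known under mixing conditions [2, 3], and for exponentially recurrent signals with uniformly small perturbations [4]. Recent perturbation bounds appear in [5, 6]. Boyen and Koller [7] bound the relative entropy error when the transition kernel is a Dobrushin contraction.

The closest work is that of Even-Dar, Kakade and Mansour [8], who bound the error of a misspecified finite-state filter when a single observation is informative about every prior. Under that assumption, Golowich, Moitra and Rohatgi [9] prove exponential forgetting of the prior. Our coefficient $\kappa_n$ is a quantitative relative of van Handel's detectability [10]. The robustness results above give sufficient conditions. We know of no earlier characterization, or matching lower bounds over all estimators, for persistent model error.

Adding a small restart probability is an old device: see fixed share [11] and sensor resetting [12]. The order $\epsilon\log(1/\epsilon)$ is familiar as the Bayes error for a *known* slowly switching chain [13]. Our combinatorial condition for finite models is a form of Kaijser's Condition A [14].

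**System Model:** The state space $E$ and the observation space are Polish. The nominal transition kernel is $Q$. Given the states, the observations are independent, and $Y_t$ has law $G(X_t,dy)=g(X_t,y)\,dy$ for a $\sigma$-finite measure $dy$. The density $g$ may vanish. Write $d(\mu,\nu)=\frac12\|\mu-\nu\|\in[0,1]$ for total variation distance.

An **$\epsilon$-change** $b$ consists of an arbitrary initial law and kernels $Q^b_t$ with

$$\sup_{t,x} d\big(Q^b_t(x,\cdot),Q(x,\cdot)\big)\le\epsilon .$$

Its true posterior is $\pi^b_t=P^b(X_t\in\cdot\mid Y_{1:t})$. This class contains every change whose distance $D_{Q,y}$ of [1] satisfies $\int D_{Q,y}\,dy\le2\epsilon$. It contains both small biases in Gaussian system noise and rare large jumps.

**Filtering Algorithms:** Let $R_y(x,dx')=Q(x,dx')g(x',y)$. We use four recursions.

- The **nominal filter** multiplies its current law by $R_{Y_t}$ and normalizes. If the mass is zero, it restarts from a prescribed law depending only on $Y_t$. The other recursions use the same convention.
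- The **reset filter** has as parameters a block length $n$, a weight $\eta$, and a map $F$ from $n$ observations to laws on $E$. It runs the nominal recursion, but just after each time $t=jn$ it replaces its law $\pi$ by $(1-\eta)\pi+\eta F(Y_{t-n+1:t})$.
- The **inflated filter** uses $Q^\eta=(1-\eta)Q+\eta\lambda$ in place of $Q$, for a fixed law $\lambda$.
- The **inflated particle filter** draws $N$ independent points from $\pi^N_{t-1}Q^\eta$ and weights them in proportion to $g(\cdot,Y_t)$ to form $\pi^N_t$.

**Notation:** For $y=y_{1:n}$, put $R_y=R_{y_1}\cdots R_{y_n}$. The nominal system started from $\mu$ has law $P^\mu$, observation density $p^\mu(y)=(\mu R_y)(E)$, and posterior $\pi_n^\mu$. A superscript $x$ means $\mu=\delta_x$. The nominal filter started from $\nu$ is $\Psi_n(\nu)$. A *rule* is a measurable map from observations to laws on $E$. We write $\bar u=u/u(E)$ and $(\pi,\phi)=\int\phi\,d\pi$. Constants $c,C>0$ do not depend on $\epsilon$, $t$ or $b$.

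**Organization of the Paper:** Section 2 states the results, Section 3 applies them to change detection, and Section 4 concludes. The proofs are in Section 5.

## 2. BOUNDING THE FILTERING ERROR

**Definition 1** *The **nominal error** and the **optimal error** are*

$$e^0(\epsilon)=\limsup_{t\to\infty}\ \sup_{b,\nu}\ \mathbb E^b d(\pi^b_t,\Psi_t(\nu)),\qquad e^*(\epsilon)=\limsup_{t\to\infty}\ \inf_F\ \sup_b\ \mathbb E^b d(\pi^b_t,F(Y_{1:t})),$$

*where $b$ ranges over $\epsilon$-changes and $F$ over rules.*

Unlike the pathwise bounds in [1], these errors are averaged over the observations of the changed system. They are governed by three coefficients of the unchanged one.

**Definition 2** *Let $D_n(\mu,\nu)$ be the distance $d$ between the laws of $Y_{1:n}$ under $P^\mu$ and $P^\nu$. Let $D'_n(\mu,\nu)$ be the same for $(Y_{1:n},X_n)$. Put*

$$u_n=\sup_{x,\nu}\mathbb E^x d(\pi^x_n,\Psi_n(\nu)),\qquad s_n=\inf_F\sup_x\mathbb E^x d(\pi^x_n,F(Y_{1:n})),$$

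$$\kappa_n=\inf_{\mu,\nu}\max\{D_n(\mu,\nu),\,1-D'_n(\mu,\nu)\}.$$

*The model is **trackable** if $\kappa_n>0$ and $s_n<1$ for some $n$.*

Thus $\kappa_n>0$ says that any two initial laws are either partly distinguished by the observations or partly merged by the dynamics. The condition $s_n<1$ asks for a data-based guess that overlaps the posterior on average.

**Theorem 1** *Every model is of exactly one of the following types.*

*(I) $u_n<1$ for some $n$. Then the model is trackable and $e^0(\epsilon)\le C\epsilon$.*

*(II) The model is trackable and $u_n=1$ for all $n$. Then $e^0(\epsilon)=1$ for all $\epsilon\ge0$.*

*(III) The model is not trackable. Then $e^*(\epsilon)\ge1/2$ for all $\epsilon\ge0$.*

*Every trackable model has $n$ and $F$, independent of $\epsilon$, for which the reset filter $\hat\pi$ with $\eta=\epsilon\in(0,1/2]$ satisfies*

$$\sup_b\mathbb E^b d(\pi^b_t,\hat\pi_t)\le C\epsilon\log(1/\epsilon),\qquad t\ge C\log(1/\epsilon),\tag{1}$$

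*from any initialization. In every model, $e^*(\epsilon)\ge\frac\epsilon2\,[1-d(G(x,\cdot),G(x',\cdot))]$ for all $x\ne x'$ and $\epsilon\le 1$.*

In particular, no model has an optimal error of order $\sqrt\epsilon$, or one that tends to $1/4$. The constant $1/2$ is attained by two static states with identical observation laws.

Two examples are verified in the Appendix.

*Example 1.* If $\sup_{x,x'}d(Q(x,\cdot),Q(x',\cdot))<1$, the model is of type I for every $g$.

*Example 2.* Let $X_t=f(X_{t-1})+W_t$ and $Y_t=h(X_t)+V_t$ in Euclidean spaces, with independent i.i.d. noises that have densities. Suppose $f$ is Lipschitz, $h$ is continuous with $|h(x)-h(x')|\ge c|x-x'|$, and the density of $W_t$ is bounded away from zero on compact sets. The model is trackable, even if $f$ is unstable.

### 2.1. Error Bounds with Inflated System Noise

When the transition density is bounded, the added noise need not depend on the data.

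**Theorem 2** *Suppose $Q(x,\cdot)\le M\lambda$ for all $x$, where $\lambda$ is a probability measure. Suppose $\kappa_n\ge\kappa>0$ and $0<\eta\le\kappa/(4n)$. For $t\ge34n\kappa^{-2}\log(M/\eta)$, the inflated filter $\tilde\pi$, however initialized, satisfies*

$$\sup_b\mathbb E^b d(\pi^b_t,\tilde\pi_t)\le\frac{70\,n}{\kappa^2}\,(\epsilon+\eta)\log\frac M\eta.\tag{2}$$

*Suppose also that $dy$ is a probability measure, $g$ is bounded and $\eta=\epsilon$. Then, for the same $t$ and all $|\phi|\le1$,*

$$\sup_b\mathbb E^b|(\pi^N_t-\pi^b_t,\phi)|\le C\epsilon\log(1/\epsilon)+\epsilon^{-C}N^{-1/2}.\tag{3}$$

The setting of [8, 9] has $S$ states and $d(\mu G,\nu G)\ge\gamma\,d(\mu,\nu)$. There $D_1\ge\gamma D_1'$, so $\kappa_1\ge\gamma/2$. For $\eta=\epsilon\le\gamma/8$ and uniform $\lambda$, the bound (2) is $560\,\gamma^{-2}\epsilon\log(S/\epsilon)$.

### 2.2. Exact Orders of the Optimal Error

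Let $E$ be finite. Choose $dy=\sum_xG(x,dy)$, so that $\sum_xg(x,y)=1$, and restart from the law $g(\cdot,y)$. We assume

$$\int_{\{g(x,y)>0\}}\log\frac1{g(x,y)}\,dy<\infty\qquad\text{for all }x.\tag{4}$$

This holds for finite observation alphabets and for Gaussian observation noise.

**Definition 3** *The **letter** of $y$ is the set $\{x:g(x,y)>0\}$. Letters of measure zero are discarded. For a word $w=L_1\cdots L_n$, let $xw$ be the set of endpoints of positive-probability $Q$-paths $x,x_1,\dots,x_n$ with $x_i\in L_i$. The state $x$ **emits** $w$ if $xw\neq\emptyset$. The word is **merging** if all the nonempty sets $xw$ coincide.*

**Theorem 3** *Let $E$ be finite, let every state be recurrent for $Q$, and assume (4).*

*(a) The model is of type I if and only if every state emits a merging word.*

*(b) It is of type III if and only if $\kappa_n=0$ for all $n$.*

*(c) If it is of type II, then $e^*(\epsilon)\asymp\epsilon\log(1/\epsilon)$ as $\epsilon\to0$. The inflated filter with uniform $\lambda$ and $\eta=\epsilon$ attains this order.*

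*(d) In type II, fix a known, strictly positive initial law $\pi_0$ and let only the kernels vary. The lower bound in (c) still holds. Moreover, the nominal filter started from $\pi_0$ has worst-case long-run error at least $c>0$ for every $\epsilon>0$.*

Among the trackable models covered by Theorem 3, the nominal filter therefore fails exactly when the logarithm is unavoidable.

*Example 3.* Let the state be $(\sigma,j)\in\{\pm1\}^2$, with $j$ observed. The next state is $(\sigma j',j')$, where $j'=-1$ with probability $p_\sigma\in(0,1)$. All entries of $Q^2$ are positive. No word is merging, because opposite signs stay opposite. Also $D_1\ge|p_+-p_-|D_1'$. So for $p_+\ne p_-$ this uniformly ergodic model is of type II.

On a continuous state space, the optimal error can lie strictly between the two finite-state rates.

**Theorem 4** *Let $X_t=AX_{t-1}+W_t$ and $Y_t=HX_t+V_t$, with independent i.i.d. centred nondegenerate Gaussian noises, $A$ invertible and $(A,H)$ observable. The model is of type II, and*

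$$e^*(\epsilon)\asymp\epsilon\log\log(1/\epsilon)\qquad(\epsilon\to0).$$

*For every $\epsilon>0$, the steady-state Kalman filter has worst-case long-run error $1$, even with the correct initial law. This remains so if it is designed with a larger system noise covariance.*

## 3. APPLICATION TO CHANGE DETECTION

The statistic used in [1] for slow changes is the expected negative log likelihood (ELL) of the state, $(\pi_t,-\log p^0_t)$, where $p_t^0$ is the nominal prior density of $X_t$. Let $\phi_t$ be $-\log p_t^0$ truncated to $[-M_0,M_0]$. The ideal statistic $ELL_t=(\pi^b_t,\phi_t)$ cannot be computed because $b$ is unknown.

**Corollary 1** *In a trackable model, let $\widehat{ELL}_t=(\hat\pi_t,\phi_t)$, with $\hat\pi$ as in (1). For every $\epsilon$-change and $t\ge C\log(1/\epsilon)$,*

$$\mathbb E^b|\widehat{ELL}_t-ELL_t|\le CM_0\,\epsilon\log(1/\epsilon).$$

*For any threshold, the probability that $ELL_t$ is more than $\Delta$ away from it while $\widehat{ELL}_t$ lies on the other side is at most $CM_0\Delta^{-1}\epsilon\log(1/\epsilon)$.*

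**Proof of Corollary:** Use (1), the inequality $|(\pi-\pi',\phi_t)|\le2M_0\,d(\pi,\pi')$, and Markov's inequality. ∎

The bound involves only the rate of change. The duration and accumulated size of the change do not enter.

### 3.1. When Extra Noise Improves the ELL

In type I, the nominal filter already approximates the truncated ELL to order $\epsilon$ in the long run. In type II it can fail for arbitrarily slow changes.

For instance, take two static modes with prior $(3/4,1/4)$ and distinct positive observation laws on a finite alphabet. This model is of type II. Its untruncated ELL is an affine function of $\pi_t(\{2\})$ with slope $\log3$, so Theorem 3(d) applies to the statistic itself. The nominal ELL has worst-case error bounded away from zero. The inflated one has error of order $\epsilon\log(1/\epsilon)$, and no estimator has a smaller order.

The form of the noise matters. By Theorem 4, enlarging a Gaussian covariance does not protect against all $\epsilon$-changes, whereas the reset filter does.

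## 4. CONCLUSION

Three finite-horizon coefficients of the nominal model decide whether its filter tolerates persistent model error, needs added noise, or cannot be repaired.

The lower bounds in (II) and (III) of Theorem 1 use the uncertainty in the initial law. Theorems 3(d) and 4 show that, in their classes, the change alone defeats the nominal filter. The lower bounds on rates use rare jumps, so narrower classes of changes may allow smaller errors. We have not optimized the particle count in (3) or studied detection delay.

## 5. APPENDIX

Fix a rule $F$. For a finite signed measure $P$ in the variables $(y_{1:t},x)$, with $y$-marginal $P_Y$, put

$$\mathcal L(P)=\tfrac12\|P(dy,dx)-P_Y(dy)F(y,dx)\|.$$

If $P$ is a probability, $\mathcal L(P)$ is the expected distance from $F$ to the posterior. Also, $\mathcal L$ is a seminorm with $\mathcal L(P)\le\|P\|$. Hence

$$|\mathcal L(P)-\mathcal L(P')|\le2d(P,P'),\qquad \mathcal L(P^\mu)\le\sup_x\mathcal L(P^x).\tag{5}$$

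By coupling, altering $m$ transition kernels by at most $\epsilon$ each alters the joint law by at most $m\epsilon$.

For lower bounds, consider two systems with observation densities $p^0,p^1$ and posteriors $\pi^0,\pi^1$. By the triangle inequality, every rule satisfies

$$\max_{i}\mathcal L(P^i)\ge\tfrac12\int\min(p^0,p^1)\,d(\pi^0,\pi^1)\,dy.\tag{6}$$

**Lemma 1** *For a rule $F$ at time $t$, let*

$$r_j=\sup_{x,\,y_{1:t-j}}\mathbb E^x d\big(\pi^x_j,F(y_{1:t-j},Y_{1:j})\big).$$

*For $T\le t$ and every $\epsilon$-change, $\mathbb E^bd(\pi^b_t,F)\le r_T+2\epsilon\sum_{j=0}^{T-1}r_j$.*

**Proof:** Let $P_k$ follow $b$ through time $k$ and $Q$ afterwards. It is a mixture over $(y_{1:k},x)$ of nominal evolutions from $X_k=x$, so $\mathcal L(P_{t-T})\le r_T$. The difference $P_k-P_{k-1}$ is a signed mixture of the same evolutions, with a mixing measure of norm at most $2\epsilon$. So $\mathcal L(P_k-P_{k-1})\le2\epsilon r_{t-k}$. Sum over $t-T<k\le t$. ∎

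In the next lemma, $T_y$ is a composition of two kinds of operation on measures. One is a Markov kernel, which may depend on earlier observations. The other is multiplication by $g(\cdot,y_i)$ for a new observation $y_i$.

**Lemma 2** *Suppose $T_y$ contains $K$ disjoint runs, each consisting of $n$ steps of a model with $\kappa_n\ge\kappa$. If $\mu,\nu$ are probability measures and $0\le\alpha\le\mu\wedge\nu$, then*

$$\int(\alpha T_y)(E)\ d\big(\overline{\mu T_y},\overline{\nu T_y}\big)\,dy\le e^{-\kappa^2K/4}.$$

**Proof:** For a signed measure $f$, let $\Gamma(f)=\sqrt{f^+(E)f^-(E)}$. A Markov kernel does not increase $\Gamma$. By Cauchy–Schwarz, $\int\Gamma(g(\cdot,y)f)\,dy\le\Gamma(f)$.

We first show that a run contracts $\Gamma$. A measure of one sign keeps that sign. Otherwise, changing sign if needed, write the Jordan decomposition as $f=a\mu'-a'\nu'$, with $a\ge a'>0$ and $\mu',\nu'$ probability measures. Put $p=p^{\mu'}$ and $q(y)=(\nu'R_y-\mu'R_y)^+(E)$. Then

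$$\Gamma(fR_y)\le\Gamma(f)\sqrt{p(y)q(y)}.$$

We have $q\le p^{\nu'}$ and $\int q=D'_n(\mu',\nu')$. Therefore $\tau=\int(p-q)^+\ge\max(D_n,1-D_n')\ge\kappa$, and

$$\Big(\int\sqrt{pq}\Big)^2\le\int\min(p,q)\int\max(p,q)\le(1-\tau)(1+\tau)\le1-\kappa^2.$$

Iterating gives

$$\int\Gamma(fT_y)\,dy\le e^{-\kappa^2K/2}\,\Gamma(f).\tag{7}$$

Now let $u=\alpha T_y\le v=\mu T_y$, with $v(E)>0$. Put $\theta=u(E)/v(E)$ and

$$\Delta=u(E)\,d(\bar u,\bar v)=(u-\theta v)^+(E)=(u-\theta v)^-(E).$$

For real $z$, both parts of $u-zv$ have mass at least $\Delta-|z-\theta|v(E)$. Also $\Gamma(u-zv)=0$ outside $[0,1]$. Hence

$$\int_0^1\Gamma(u-zv)\,dz\ge\Delta^2/v(E).$$

If $B$ is the positive set of $\alpha-z\mu$, then $\Gamma(\alpha-z\mu)^2\le z(1-z)\mu(B)\mu(B^c)\le1/16$. Applying (7) to $f=\alpha-z\mu$ and integrating in $z$ gives $\int\Delta^2/v(E)\,dy\le\frac14e^{-\kappa^2K/2}$.

Since $\int v(E)\,dy=1$, Cauchy–Schwarz gives $\int\Delta\,dy\le\frac12e^{-\kappa^2K/4}$. The same holds with $\nu$ in place of $\mu$, and the triangle inequality finishes the proof. ∎

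**Lemma 3** *Let $\kappa_n\ge\kappa$. For $j\geq 1$, let $F_j$ be a rule at time $jn$ such that*

$$\mathbb E^xd\big(\pi^x_n,F_j(y_{1:(j-1)n},Y_{1:n})\big)\le s$$

*for all $x$ and $y_{1:(j-1)n}$. Under $P'$, let the state start from any law, move by $Q$, and be redrawn from $F_j$ with probability $\eta$ just after each time $jn$. Let $\pi'_t$ be its posterior, and let $\hat\pi_t$ be the Bayes recursion of this system from any initialization.*

*Suppose $\hat\pi\ge\beta F_j$ just after each redraw step, where $0<\beta\le1$. Then, for $t\ge2Kn$,*

$$\mathbb E'd(\pi'_t,\hat\pi_t)\le s^K+K\beta^{-1}e^{-\kappa^2K/4}.$$

**Proof:** Let $\xi_j$ be the state from which block $j$ starts. Let $\sigma_j$ be the nominal posterior at time $jn$ given $\xi_j$ and that block's observations. Using an independent uniform variable, define an event $B_j$ that occurs with probability

$$\frac{d(\sigma_j\wedge F_j)}{d\sigma_j}(X_{jn}).$$

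Given the entire history before block $j$, this event has probability at least $1-s$. So none of $B_1,\dots,B_K$ occurs with probability at most $s^K$.

By construction,

$$P'(B_j,\ X_{jn}\in\cdot\mid Y_{1:jn})=\mathbb E'[\sigma_j\wedge F_j\mid Y_{1:jn}]\le F_j.$$

Redrawing from $F_j$ preserves this inequality, so $\alpha_j=P'(B_j,\ \xi_{j+1}\in\cdot\mid Y_{1:jn})\le F_j$. Thus $\beta\alpha_j$ lies below both $\pi'$ and $\hat\pi$ just after the redraw.

Let $T_y$ describe the remaining steps up to $t$. On $B_j$, the remaining observations have conditional subprobability density $(\alpha_jT_y)(E)$. Where this is positive, neither recursion restarts. For $j\le K$ at least $K$ full blocks remain, so Lemma 2 gives

$$\mathbb E'[1_{B_j}d(\pi'_t,\hat\pi_t)]\le\beta^{-1}e^{-\kappa^2K/4}.$$

Sum over $j\le K$. ∎

**Proof of Theorem 1:** For any $\mu,\nu$,

$$1-D'_n=\int(\mu R_y\wedge\nu R_y)(E)\,dy\ge1-D_n-\int\min(p^\mu,p^\nu)\,d(\pi_n^\mu,\pi_n^\nu)\,dy.$$

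By (5) and (6), the last integral is at most $\min(u_n,2s_n)$. Therefore

$$2\kappa_n\ge1-\min(u_n,2s_n).\tag{8}$$

As $s_n\le u_n$, the condition $u_n<1$ implies trackability. So the three types partition the models.

*Type I.* Apply Lemma 3 with $\eta=0$, $F_j=\Psi_{jn}(\nu)$, $\beta=1$ and $s=u_n$. With $K=\lfloor t/2n\rfloor$, it gives

$$u_t\le u_n^K+Ke^{-\kappa_n^2K/4}.$$

Thus $\sum_tu_t<\infty$. For the nominal filter $r_j\le u_j$, where we set $u_0=1$. Lemma 1 with $T=t$ gives $e^0(\epsilon)\le2\epsilon\sum_{j\ge0}u_j$.

*Types II and III.* The unchanged system started from any $x$ is an $\epsilon$-change. Hence $e^0(\epsilon)\ge\limsup u_t$ and $e^*(\epsilon)\ge\limsup s_t$. In type II the first limit is $1$. In type III each $n$ has $s_n=1$ or $\kappa_n=0$, so $s_n\ge1/2$ by (8).

*The reset filter.* Choose $n$ with $\kappa_n>0$ and $s_n<1$, and a rule $F$ whose worst-case error in Definition 2 is some $s<1$. Given $t\ge2Kn$, let $t_0$ be the multiple of $n$ with $2Kn\le t-t_0<(2K+1)n$.

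Let $P'$ follow $b$ through $t_0$, and afterwards follow the system of Lemma 3, with $F_j$ obtained by applying $F$ to block $j$. Then $d(P^b,P')\le(2K+1)n\epsilon+2K\eta$. After $t_0$, the reset filter is the Bayes recursion for $P'$. Condition on $Y_{1:t_0}$ and apply Lemma 3 with $\beta=\eta$. By (5),

$$\mathbb E^bd(\pi^b_t,\hat\pi_t)\le2(2K+1)n\epsilon+4K\eta+s^K+K\eta^{-1}e^{-\kappa_n^2K/4}.$$

Taking $\eta=\epsilon$ and $K=\lceil C\log(1/\epsilon)\rceil$ proves (1).

*The linear lower bound.* Compare two systems that are nominal before $t$ and use $(1-\epsilon)Q+\epsilon\delta_x$ or $(1-\epsilon)Q+\epsilon\delta_{x'}$ at time $t$. Let $p$ be their common density of $Y_{1:t-1}$. Their unnormalized posteriors differ by

$$\epsilon\,p(y_{1:t-1})\,[g(x,y_t)\delta_x-g(x',y_t)\delta_{x'}].$$

Whenever $u(E)\le v(E)$, we have $u(E)d(\bar u,\bar v)\ge(u-v)^+(E)$. So the integrand in (6) is at least $\epsilon\,p(y_{1:t-1})\min\{g(x,y_t),g(x',y_t)\}$. Integrating gives the claim. ∎

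**Verification of Example 1:** There is $a>0$ such that $\alpha=\delta_xQ\wedge\nu Q$ has mass at least $a$ for all $x,\nu$. Put $q(y)=(\alpha,g(\cdot,y))\le p^x(y)$. The laws $\pi_1^x$ and $\Psi_1(\nu)$ have overlap at least $q/(p^x+p^\nu)$. Its $P^x$-mean is at least $\int q^2/(p^x+p^\nu)\ge a^2/2$, by Cauchy–Schwarz. So $u_1<1$. ∎

**Verification of Example 2:** Choose a measurable $\hat x(y)$ that minimizes $|y-h(x)|$ to within $1$. On an event $B=\{|V_1|\le r\}$ of probability at least $3/4$, the distance $|X_1-\hat x(Y_1)|$ is bounded by a constant.

Let $\lambda_y$ be uniform on the unit ball about $f(\hat x(y))$. On $B$ we have $Q(X_1,\cdot)\ge a\lambda_{Y_1}$ for a fixed $a>0$. So the $P^\mu$-law of $(Y_1,X_2,Y_2)$ dominates

$$a\,P^\mu(B,\ Y_1\in dy_1)\,\lambda_{y_1}(dx_2)\,g(x_2,y_2)\,dy_2.$$

This gives $1-D_2'\ge a(\frac12-D_2)$, so $\kappa_2\ge a/4$. Taking $F$ to be $\lambda_{Y_1}$ updated by $Y_2$ gives $s_2\le1-3a/4$. ∎

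**Proof of Theorem 2:** Replacing $Q$ by $Q^\eta$ changes $D_n$ and $D'_n$ by at most $2n\eta$. The inflated model therefore has $\kappa_n\ge\kappa/2$. Set

$$K=\lceil16\kappa^{-2}\log(M/\eta^2)\rceil,\qquad m=Kn+1\le34n\kappa^{-2}\log(M/\eta),\qquad k=t-m.$$

Let $P'$ follow $b$ through time $k$ and $Q^\eta$ afterwards, so that $d(P^b,P')\le m(\epsilon+\eta)$.

We have $\pi^b_kQ^\eta\le M\lambda$ and $\tilde\pi_kQ^\eta\ge\eta\lambda$. So $(\eta/M)\pi^b_kQ^\eta$ lies below both predictive laws. Lemma 2, beginning with the correction at time $k+1$, bounds the error under $P'$ by $(M/\eta)e^{-\kappa^2K/16}\le\eta$. By (5), the error under $P^b$ is at most $2m(\epsilon+\eta)+\eta$. This proves (2).

For (3), condition also on the particles at time $k$. Given $Y_{1:k}$, they are independent of the state. The preceding bound therefore applies to the exact inflated filter $\tilde\pi$ launched from $\pi_k^N$.

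Let $\zeta$ be its unnormalized version at time $t$. Let $\zeta^N$ be $\pi^N_t$ times the product of the mean particle weights at times $k+1,\dots,t$. For fixed observations, $(\zeta^N-\zeta,\phi)$ is a sum of $m$ martingale increments, one for each sampling step [15]. Each has conditional variance at most $\|g\|_\infty^{2m}/N$. Moreover,

$$\zeta(E)\,|(\pi^N_t-\tilde\pi_t,\phi)|\le|(\zeta^N-\zeta,\phi)|+|(\zeta^N-\zeta,1)|,$$

including when $\zeta^N=0$.

Under $P'$, the conditional density of $Y_{k+1:t}$ is at most $(M/\eta)\zeta(E)$. Hence

$$\mathbb E'|(\pi^N_t-\tilde\pi_t,\phi)|\le2(M/\eta)\|g\|_\infty^m\sqrt{m/N}.$$

Returning to $P^b$ costs at most $2m(\epsilon+\eta)$. Since $m=O(\log(1/\epsilon))$, (3) follows. ∎

For Theorem 3, regard words as relations on $E$ and put $Uw=\bigcup_{x\in U}xw$. The next lemma finds a state to which the system can jump so that the nominal filter neither restarts nor recovers. It uses a standard minimal idempotent argument, and its separated sets are akin to the transition classes of [16].

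**Lemma 4** *Suppose all states are recurrent and some state emits no merging word. There are a word $v$, a recurrent class containing a state that emits $v$, and a nonempty subset $U$ of that class with the following property.*

*For each word $s$ with $Usv\ne\emptyset$, there is a state $z$ such that every word $w$ emitted by $z$ satisfies:*

*(i) every state that emits $v$ also emits $vw$;*

*(ii) $zw\cap Usvw=\emptyset$.*

**Proof:** A merging word stays merging when extended on either side. So there is a recurrent class $\mathcal C$ none of whose states emits a merging word.

The relations of nonempty words form a finite semigroup. The word of a loop in $\mathcal C$ has an idempotent power that is nonzero on $\mathcal C$. Order idempotents by $f\le e$ if $ef=fe=f$. Choose $e$ minimal among those that are nonzero on $\mathcal C$, and let $v$ be a word representing it. We claim that

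$$\mathcal Cew\ne\emptyset\quad\Longrightarrow\quad eww'=e\ \text{ for some word }w'.\tag{9}$$

Indeed, since $e=ee$, there are $x\in\mathcal C$, $x_1\in xe$ and $x_2\in x_1ew$. Choose a word $w_0$ with $x\in x_2w_0$. The relation $eww_0e$ has a loop at $x_1$. Its idempotent power is nonzero on $\mathcal C$ and is at most $e$, so it equals $e$. This proves (9), and (9) gives (i) for every $z\in\mathcal Ce$.

If $e$ is nonzero on another recurrent class, take $U$ to be that class and take any $z\in\mathcal Ce$. Then (ii) holds because both classes are closed.

Otherwise $e$ vanishes outside $\mathcal C$. Call the minimal nonempty members of $\mathcal F=\{Ve:V\subset\mathcal C\}$ *atoms*. If $\mathcal Cese\ne\emptyset$, the map $V\mapsto Vse$ on $\mathcal F$ preserves inclusion and is injective by (9). As $\mathcal F$ is finite, it permutes the atoms.

Fix an atom $U$. Any $x\in\mathcal C$ lies in some $Us$, so a nonempty $xe$ is contained in the atom $Use$ and equals it. Since $e$ is not merging, there are at least two atoms.

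Distinct atoms $V,V'$ satisfy $Vw\cap V'w=\emptyset$ for every $w$. To see this, suppose $x$ lies in the intersection, and choose $w'$ with $xw'e\ne\emptyset$. The distinct atoms $Vww'e$ and $V'ww'e$ would both contain this nonempty member of $\mathcal F$, which is impossible.

Finally, a nonempty $Usv$ is an atom. Any $z$ in another atom satisfies (ii). ∎

**Proof of Theorem 3:** Put $S=|E|$. Let $a(y)$ be the least positive entry of $Q$ times the least positive value of $g(\cdot,y)$. Every positive entry of $R_{y_{1:m}}$ is at least $\prod_i a(y_i)$, and its row sums are at most $1$. By (4), $\Lambda=1+\int\log(1/a(y))\,dy$ is finite.

The uniform rule gives $s_n\le1-1/S$, which proves (b). Theorem 2 gives the upper bound in (c).

*Sufficiency in (a).* Given $x$, choose a merging word $w$ that it emits, a state $x'\in xw$, and a merging word $w'$ emitted by $x'$. Extend $w'$ so that $ww'$ has the same length $n$ for all $x$. For some $a_0>0$, with $P^x$-probability bounded below, the observed letters are $ww'$ and every $a(Y_i)\ge a_0$.

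On this event, the nominal filter from any $\nu$ charges $x'$ after $w$. If it has not restarted, this holds because $w$ is merging. If it has, the restart charged the current state of a path from $x$ to $x'$ along $w$. So it does not restart during $w'$.

All nonzero rows of the matrix for $w'$ have the same support. Hence both $\Psi_n(\nu)$ and $\pi_n^x$ give mass at least $a_0^n$ to each point of that support, and $u_n<1$.

*A change that is hard to follow.* Now suppose some state emits no merging word, and take $U,v$ from Lemma 4. Let $P^0$ be the nominal system started from the uniform law $\mu_0$ on $U$. Let $P^1$ be the same, except that at each of the last $m$ steps up to $t$, with probability $\epsilon$, the next state is drawn uniformly from $E$.

Let $\mathcal A$ be the following event. Exactly one uniform draw occurs, say at time $k+1$. The letters inside this final window and up to time $k$ end with $v$. The draw lands on a designated $Q$-successor of the state $z$ that Lemma 4 assigns to the letters $sv$ of $Y_{1:k}$.

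Under $P^0$, any $S+|v|$ consecutive observations contain $v$ with probability bounded below. Summing over $k$, there are $c_1,m_0>0$ such that

$$P^1(\mathcal A)\ge c_1\epsilon m\qquad\text{for }m_0\le m\le1/\epsilon,\ \ \epsilon\le\tfrac12,\ \ t\ge m.$$

Let $\ell^0,\ell^1$ be the conditional densities of $Y_{t-m+1:t}$ given $Y_{1:t-m}$ under $P^0,P^1$. On $\mathcal A$, the letters $w$ after time $k$ are emitted by $z$, and $X_t\in zw$. By (i), the state $X_{t-m}$ can emit the letters of the whole window under $Q$. Together with (ii), this gives

$$\ell^0\ge\pi^0_{t-m}(X_{t-m})\prod_{i=t-m+1}^{t}a(Y_i)>0,\qquad\pi^0_t(X_t)=0\qquad\text{on }\mathcal A.\tag{10}$$

Condition on the times of the uniform draws. The event $\pi^0_{t-m}(X_{t-m})<\delta$ has probability at most $S\delta$. Since $g\le1$, Markov's inequality shows that the product in (10) is below $e^{-\Lambda m/\delta}$ with probability at most $\delta$.

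Exactly one draw occurs with probability at most $\epsilon m$. Take $\delta=c_1/(2S+2)$ and remove these two events from $\mathcal A$. This leaves an event $\mathcal A'$ with

$$P^1(\mathcal A')\ge c_1\epsilon m/2,\qquad\ell^0\ge\delta e^{-\Lambda m/\delta}\ \text{ on }\mathcal A'.\tag{11}$$

*Necessity in (a).* Take $\epsilon$ small and $m=\lfloor1/\epsilon\rfloor$. By (10), the nominal filter from $\mu_0$ gives zero mass to the true state with probability at least $c_1/2$. Thus $e^0(\epsilon)\ge c_1/2$, which excludes type I.

*The lower bound in (c).* Take $m=\lfloor\delta\log(1/\epsilon)/(2\Lambda)\rfloor$. Since $g\le1$, we have $\ell^1\le\ell^0+\epsilon m$. For small $\epsilon$, (11) gives $\ell^0\ge\delta\sqrt\epsilon\ge\epsilon m$ on $\mathcal A'$. There $p^0/p^1\ge1/2$.

The distance $d(\pi^0_t,\pi^1_t)$ is at least the $\pi^1_t$-mass outside the support of $\pi^0_t$. So the integral in (6) is at least

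$$\mathbb E^1\big[\min(1,p^0/p^1)\,1\{\pi^0_t(X_t)=0\}\big]\ge c_1\epsilon m/4.$$

This proves (c).

*Part (d).* Let $\beta=\min_x\pi_0(x)$, so that $\beta\mu_0\le\mu_0\wedge\pi_0$. For either sequence of kernels above, the law started from $\pi_0$ dominates $\beta$ times the law started from $\mu_0$. With $m$ fixed, Lemma 2 shows that under the latter law the expected distance between their posteriors tends to zero as $t\to\infty$. So the lower bound in (c) transfers to $\pi_0$, multiplied by $\beta$.

For the nominal filter, take $m=\lfloor1/\epsilon\rfloor$. By Lemma 2, $d(\Psi_{t-m}(\pi_0),\pi^0_{t-m})\to0$ in $P^1$-probability. On $\mathcal A'$, the likelihood of the final window is bounded below independently of $t$, so the two filters are still $o(1)$ apart at time $t$.

Hence, for every $\theta>0$, the changed system started from $\pi_0$ has $\Psi_t(\pi_0)(X_t)\le\theta$ with probability at least $\beta c_1/4-o(1)$. The filter gives the set of such states mass at most $S\theta$. Its long-run error is therefore at least $\beta c_1/4$. Larger $\epsilon$ follow because the classes of changes are nested. ∎

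**Proof of Theorem 4:** We use these standard facts [17]. The Kalman covariance started from zero converges exponentially to a positive definite matrix $\Sigma$. If $K_\infty$ is the steady-state gain, then $B=I-K_\infty H$ is invertible, and $\Phi=BA$ has spectral radius below $1$. Here $\Phi$ is also invertible. Let $n_x$ be the state dimension and let $L=\log(1/\epsilon)$.

*Upper bound.* We choose a window length from the data, in the manner of Lepski [18]. For $k\ge n_x$, define $\hat x_k$ from the last $k$ observations as follows. By observability, the first $n_x$ of them give a linear estimate of $X_{t-k+n_x}$ whose nominal error depends only on the noises. Propagate this estimate to time $t$ by the steady-state recursion.

Suppose the last $j\ge n_x$ steps are nominal and start from $x$. For a suitable $\rho<1$, the following two facts hold uniformly in $x$.

First, for $n_x\le k<j$, the difference $\hat x_{k+1}-\hat x_k$ is $\Phi^{k-n_x}$ times a centred Gaussian vector with bounded covariance. Its covariance is therefore $O(\rho^{2k})$.

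Second, both the covariance of $X_t-\hat x_j$ and that of $\pi^x_j$ are $\Sigma+O(\rho^{2j})$. By orthogonality, the mean square distance between $\hat x_j$ and the mean of $\pi_j^x$ is $O(\rho^{2j})$.

Let $T=\lceil C_1L\rceil$. Let $\hat k$ be the first $k\in[n_x,T)$ with

$$|\hat x_{k+1}-\hat x_k|>C_2\rho^k\sqrt L,$$

or $T$ if there is none. Output $\mathcal N(\hat x_{\hat k},\Sigma)$.

For $j\le T$, large $C_2$ and small $\epsilon$, a Gaussian union bound gives $\hat k\ge j$ with probability at least $1-\epsilon$. In that case $|\hat x_{\hat k}-\hat x_j|\le C\rho^j\sqrt L$, whatever the earlier observations were. The distance from a Gaussian law to $\mathcal N(\hat x,\Sigma)$ is at most a constant times the sum of the differences in mean and covariance. So in Lemma 1,

$$r_j\le\epsilon+\min(1,C\rho^j\sqrt L).$$

For large $C_1$ we get $r_T\le2\epsilon$ and $\sum_{j<T}r_j=O(\log L)$. Thus $e^*(\epsilon)=O(\epsilon\log L)$.

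*Lower bound.* Let $P^0$ be nominal with initial law $\mathcal N(0,\Sigma)$, and write its posterior as $\mathcal N(\bar x_t,\Sigma)$. Under $P^1$, independently for $k=0,\dots,m-1$, add

$$\xi_k=(\Phi^kB)^{-1}\mathbf e$$

to the state at time $t-k$ with probability $\epsilon$. Here $\mathbf e$ is a fixed unit vector. Let $J$ be the set of lags at which a jump occurs.

By linearity, a jump at lag $k$ shifts $X_t-\bar x_t$ by $\mathbf e$. It shifts the vector of whitened nominal innovations by a deterministic $v_k$, with $|v_k|\le C|\xi_k|\le C_3^{k+1}$. Under $P^0$, the error $X_t-\bar x_t$ is independent of the innovations. So, given $J$ and the observations, $X_t\sim\mathcal N(\bar x_t+|J|\mathbf e,\Sigma)$. Testing on the half-space $\{\langle x-\bar x_t,\mathbf e\rangle>0\}$ gives

$$d(\pi^0_t,\pi^1_t)\ge c\,P^1(J\ne\emptyset\mid Y_{1:t}).$$

Choose $m=\lfloor c_2\log L\rfloor$, with $c_2$ so small that every $|v_k|^2\le L/2$. The Gaussian likelihood ratio formula gives, for small $\epsilon$,

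$$\mathbb E^1\big[p^1/p^0\mid J=\{k\}\big]=\prod_{j<m}\big(1-\epsilon+\epsilon e^{\langle v_j,v_k\rangle}\big)\le(1+\sqrt\epsilon)^m\le2.$$

So $p^1/p^0\le4$ with conditional probability at least $1/2$. The integral in (6) is then at least $cm\epsilon(1-\epsilon)^{m-1}/8$, which is of order $\epsilon\log L$.

*The Kalman filter.* Take $m=t$ and multiply every $\xi_k$ by a factor tending to infinity. On $\{J\ne\emptyset\}$ the estimation error tends to infinity while the filter covariance stays fixed. The worst-case error at time $t$ is therefore at least $1-(1-\epsilon)^t$.

This uses only the invertibility of $B$ and $\Phi$, so it applies to any positive definite design covariance. It excludes type I, and the upper bound excludes type III. ∎
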